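# Limits of event-triggered critic learning in optimal formation control under Denial-of-Service attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies what can be guaranteed under Denial-of-Service (DoS) attacks when the critic of an optimal formation controller is updated only at triggering instants. We consider a linear follower that listens only to the leader and has a quadratic critic, so there is neither noise nor approximation error. For bounded samples and a small learning rate $\alpha$, doubling a small weight error $r$ takes at least order $1/(\alpha r^2)$ updates. Persistent excitation of level $\mu$ over a fixed window ensures convergence from a distance of order $\sqrt\mu$. Both orders are sharp when an adversary chooses the samples, for almost every quadratic basis in each state dimension $n\ge2$. Finally, we treat a planar oscillator whose whole input is cut during attacks and which is sampled when each attack ends. Its weights may have settled at any value close to, but different from, the optimum. An attacker who knows that value can make the weights and the formation error arbitrarily large and silence the trigger forever. This takes finitely many attacks, with arbitrarily small cumulative frequency and length rate.

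**Keywords:** formation control · DoS attacks · adaptive dynamic programming · event-triggered control · persistent excitation

## 1 INTRODUCTION

Adaptive dynamic programming (ADP) computes an optimal controller by training a critic to reduce the residual of the Hamilton–Jacobi–Bellman (HJB) equation. References [2, 3] combined ADP with event triggering in order to save transmissions.

On a network, those transmissions can be blocked. Reference [4] established stability of a fixed feedback under bounds on the frequency and duration of DoS attacks, and reference [5] studied ADP under such bounds. Zhang and Yang [1] give thresholds on the attack frequency and length rate for an optimal formation controller. They implement it with a single critic updated only at events, and state that the weight error is uniformly ultimately bounded. In this architecture the attacker influences the event times, and therefore selects the training data.

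Several failures of online learning are known. Disturbances make linear adaptive filters drift when excitation is poor [6]. Temporal-difference learning can diverge, which motivated gradient descent on the residual [7], the method used in [1]. Reference [8] pointed out that critic analyses must account for the Hamiltonian being nonzero under a suboptimal input. References [9, 10] mislead linear-quadratic learners by falsifying costs. Reference [12] shows that the order of two gradient steps can destabilize learning with rebuilt targets.

The closest idea to ours is the data-ordering attack of [11], which poisons neural networks with clean data and is supported by experiments and an approximate analysis. Treating samples as control inputs is also familiar from machine teaching [13]. To our knowledge, earlier work gives neither sharp bounds for driving an exactly parametrized critic away from its optimum with truthful data, nor a way to do so through DoS timing.

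The contributions are the following. All concern a linear follower with a quadratic critic.

1. For bounded samples and small $\alpha$, we prove that doubling a small weight error $r$ needs order $1/(\alpha r^2)$ updates. We also prove convergence from a radius of order $\sqrt\mu$ under excitation of level $\mu$ over a fixed window (Theorem 1).
2. We match both orders with freely chosen unit samples (Theorem 2). This requires a nondegeneracy condition. It holds for almost every basis when $n\ge2$, and for every basis when $1\le\operatorname{rank}B\le n-2$.
3. For a planar follower we carry out the attack in closed loop, with the trigger and update law of [1] and any learning rate (Theorem 3). In the model of Section 2, no positive thresholds on the cumulative frequency and length rate protect the learned controller.

Section 2 sets up the model. Section 3 proves the guarantees, and Section 4 shows that they are sharp. Section 5 gives the closed-loop example, and Section 6 concludes.

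## 2 PROBLEM STATEMENT AND PRELIMINARIES

### 2.1 Problem formulation

Consider a leader $\dot x_0=Ax_0$ and a follower $\dot x=Ax+Bu$ in $\mathbb R^n$ whose only neighbor is the leader. The rest of the network does not affect this follower and may be arbitrary. For a desired offset $\iota$, the formation error $e=x-x_0-\iota$ satisfies
$$\dot e=Ae+Bu+A\iota .$$

**Assumption 1.** The pair $(A,B)$ is stabilizable, $B\neq0$, the cost matrices satisfy $Q,R>0$, and $Bu^0=-A\iota$ for some $u^0$.

We apply $u=u^0+\hat u$ with the cost $\int_0^\infty(e^TQe+\hat u^TR\hat u)\,dt$. The feedforward $u^0$ is not present in [1]. We add it because $e=0$ is otherwise not an equilibrium when $A\iota\ne0$.

Let $\mathbb S$ be the space of symmetric $n\times n$ matrices, of dimension $d=n(n+1)/2$. Put $S=BR^{-1}B^T$ and
$$\mathcal R(P)=A^TP+PA-PSP+Q,\qquad L_P(Y)=(A-SP)^TY+Y(A-SP).$$
The value function is $e^TP^*e$, where $P^*$ is the stabilizing solution of $\mathcal R(P)=0$. The operator $L=L_{P^*}$ is invertible. In terms of the weight error $w=P-P^*$,
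$$\mathcal R(P)=L(w)-wSw=L_P(w)+wSw. \tag{1}$$

### 2.2 Event-triggered critic

The critic is $\hat\Gamma^T\phi(e)=e^TPe$, where $\phi$ is a basis of the quadratic forms. We identify $\hat\Gamma$ with $P$. The Euclidean product of weight vectors then becomes an inner product $\langle\cdot,\cdot\rangle$ on $\mathbb S$, with norm $|\cdot|$. Every inner product on $\mathbb S$ arises from some basis.

The policy is $\hat u=-R^{-1}B^TPe$. The regressor $\varsigma=\nabla\phi(e)(Ae+B\hat u)$ and the HJB residual $H=\varsigma^T\hat\Gamma+e^TQe+\hat u^TR\hat u$ satisfy
$$\langle\varsigma(e,P),Y\rangle=e^TL_P(Y)e,\qquad H(e,P)=e^T\mathcal R(P)e. \tag{2}$$
At an event $t_k$, the sample $e_k=e(t_k)$ enters the update law of [1]:
$$P^+=P-\alpha H(e_k,P)\,\varsigma(e_k,P). \tag{3}$$
Here the policy is evaluated at the new sample, so $P^*$ is a fixed point for every sample. The input $\hat u_k=-R^{-1}B^TP^+e_k$ is held until
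$$t_{k+1}=\inf\{t>t_k:\ |e(t)-e_k|>\sigma|\hat u_k|\},\qquad\sigma>0. \tag{4}$$
This is the form the trigger of [1] takes for our follower.

**Definition 1.** A run of (3) is *$(\ell,\mu)$-exciting* if every $\ell$ consecutive regressors satisfy $\sum_k\langle\varsigma_k,Y\rangle^2\ge\mu|Y|^2$ for all $Y\in\mathbb S$.

### 2.3 DoS attack model

As in [1], the whole input is $u=0$ during an attack. No event occurs during an attack, and we use the convention that an event occurs when it ends. No measurement or cost is ever altered.

**Definition 2** ([1]). Let $N(0,t)$ be the number of attacks in $[0,t)$ and $|\Omega(t)|$ the time under attack in that interval. The attack frequency is $F(0,t)=N(0,t)/t$, and the length rate is $T(0,t)=|\Omega(t)|/t$.

## 3 Weight Error Bounds for Arbitrary Samples

Sections 3 and 4 treat (3) as a recursion driven by samples with $|e_k|\le1$. The update is quartic in $e_k$, so any other bound amounts to rescaling $\alpha$. Define
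$$\kappa=\max_{|e|,|Y|\le1}e^TYSYe,\qquad \bar\varsigma=\max_{|e|,|w|\le1}|\varsigma(e,P^*+w)|,\qquad\alpha_0=\min\{1,\bar\varsigma^{-2}\}.$$

**Theorem 1.** Let Assumption 1 hold, $0<\alpha\le\alpha_0$, $|e_k|\le1$, and $0<r=|w_0|\le1/2$.

(a) We have $|w_k|\le2r$ for all $k\le3/(4\alpha\kappa^2r^2)$.

(b) Suppose the run is $(\ell,\mu)$-exciting with $\mu\le1$, and $r\le\sqrt\mu/(12\kappa\ell^{3/2})$. Then $|w_k|\le2r$ for all $k$, and $w_k\to0$ geometrically.

**Proof.** Put $a_k=\langle\varsigma_k,w_k\rangle$ and $\psi_k=e_k^Tw_kSw_ke_k\in[0,\kappa|w_k|^2]$. By (1) and (2), $H_k=a_k+\psi_k$. If $|w_k|\le1$, then $\alpha|\varsigma_k|^2\le1$, and hence
$$|w_{k+1}|^2-|w_k|^2\le\alpha(H_k^2-2H_ka_k)=\alpha(\psi_k^2-a_k^2). \tag{5}$$
In particular $|w_{k+1}|^2\le|w_k|^2+\alpha\kappa^2|w_k|^4$. Induction gives $|w_k|^2\le r^2/(1-\alpha\kappa^2r^2k)$ in the stated range, which proves (a).

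Under the hypotheses of (b), part (a) covers $k\le\ell$, so $\psi_k\le4\kappa r^2$ there. Since $w_k-w_0=-\alpha\sum_{j<k}H_j\varsigma_j$, for $k<\ell$ we have
$$|\langle\varsigma_k,w_0\rangle|\le|a_k|+\sum_{j<k}|H_j|\le\sum_{j<\ell}|a_j|+4\ell\kappa r^2 .$$
Excitation therefore gives $\mu r^2\le2\ell^2\sum_{j<\ell}a_j^2+32\ell^3\kappa^2r^4$. Summing (5),
$$|w_\ell|^2\le r^2-\frac{\alpha\mu r^2}{2\ell^2}+32\alpha\ell\kappa^2r^4\le\Big(1-\frac{\alpha\mu}{4\ell^2}\Big)r^2 .$$
Repeating the argument on each window proves (b). ∎

**Remark 1.** The window estimate is classical for adaptive filters [14]. The extra term $\psi_k$ arises because the policy depends on the weights. If it were absent, as in noiseless linear regression, (5) would show that no sample can increase the error.

## 4 Sharpness of the Bounds

A sample with nearly zero residual moves the weights slightly, with either sign. These moves are almost orthogonal to the policy iteration step [15], and they span the hyperplane orthogonal to it. If these hyperplanes are not integrable, moving the direction of $w$ around a loop changes the length of $w$. This is the holonomy mechanism behind the Chow–Rashevskii theorem [16].

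### 4.1 A nondegeneracy condition

Define $b(Y,Z)=L^{-1}(YSZ+ZSY)$ and $q(w)=\frac12b(w,w)$. The one-form $\langle q(w),dw\rangle$ has exterior derivative
$$\Xi_w(Y,Z)=\langle b(w,Y),Z\rangle-\langle b(w,Z),Y\rangle .$$
Write $w^\flat=\langle w,\cdot\rangle$.

**Definition 3.** The critic is *twisted* if $w^\flat\wedge\Xi_w\ne0$ for some $w$. Equivalently, $\Xi_w$ does not vanish on $w^\perp$ for some $w\neq0$.

**Lemma 1.** Let Assumption 1 hold. If $\operatorname{rank}B\le n-2$, the critic is twisted for every basis. If $n\ge2$, it is twisted for almost every basis.

**Proof.** Let $\operatorname{rank}B\le n-2$, and suppose $w^\flat\wedge\Xi_w\equiv0$. The space $W=\{Y\in\mathbb S:YB=0\}$ has dimension at least three, and $b(Y,\cdot)=0$ for $Y\in W$. Replacing $w$ by $w+Y$ gives $Y^\flat\wedge\Xi_w=0$ for all $Y\in W$. A two-form divisible by three independent one-forms is zero. Thus $0=\Xi_w(w,Y)=2\langle q(w),Y\rangle$ for all $w$ and all $Y\in W$. But the matrices $q(zz^T)=(z^TSz)L^{-1}(zz^T)$ span $\mathbb S$, a contradiction.

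Now let $n\ge2$, so that $d\ge3$. We claim that $w,Y,b(w,Y)$ are independent for some $w,Y$. Otherwise $b(w,w)=b(w,w+Y)-b(w,Y)$ lies in every plane containing $w$, so $wSw$ is always a multiple of $L(w)$. Taking $w=zz^T$ shows that every $z$ with $z^TSz\ne0$ is an eigenvector of $(A-SP^*)^T$. Then $L$ is scalar, and $S$ is a multiple of $w^{-1}$ for every invertible $w$. This forces $S=0$, which proves the claim.

Put $Z=b(w,Y)$ and extend $w,Y,Z$ to a basis. Declare this basis orthogonal, with $|Z|=1$ and $|Y|=\epsilon$. Then $\Xi_w(Y,Z)=1+O(\epsilon^2)\ne0$ for small $\epsilon$. The coefficients of $w^\flat\wedge\Xi_w$ are polynomials in the Gram matrix, so they vanish simultaneously only on a null set. ∎

### 4.2 Samples with small residual

Write $v_z=\varsigma(z,P^*)$. Because $L$ is invertible, $v_z\ne0$ for $z\ne0$, and the $v_z$ span $\mathbb S$ as $z$ ranges over any nonempty open set of directions. Let
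$$\mathcal K=\{p\in\mathbb S:\ |p|=1,\ L(p)\text{ is indefinite}\}.$$
For $n\ge2$ this set is open in the sphere and connected. Indeed, gradually removing the trace keeps a matrix indefinite, and the nonzero traceless matrices form a connected set.

**Lemma 2.** Let $M\in\mathbb S$ be indefinite. If $Z\in\mathbb S$ satisfies $z^TZz=0$ whenever $z^TMz=0$ and $Mz\ne0$, then $Z$ is a multiple of $M$.

**Proof.** Choose coordinates with $M=\operatorname{diag}(I,-I,0)$. Test $z=(y,\pm y',k)$ with $|y|=|y'|=1$ and $k$ arbitrary. Varying $k$ and the sign shows that only the blocks $Z_{11}$ and $Z_{22}$ can be nonzero. The remaining identity $y^TZ_{11}y=-y'^TZ_{22}y'$ makes them opposite multiples of the identity. ∎

**Lemma 3.** Let Assumption 1 hold, $n\ge2$, and let $\mathcal O$ be a nonempty open set of unit vectors. There are $r_1,c_1,C_1>0$ and a compact set $K_1\subset\mathcal K$ with the following property. For $0<|w|\le r_1$ there are $z,z'\in\mathcal O$ such that, for any $\alpha,\alpha'\in(0,\alpha_0]$, using $z$ for $\lceil C_1/\alpha\rceil$ updates at rate $\alpha$ and then $z'$ for $\lceil C_1/\alpha'\rceil$ updates at rate $\alpha'$ leads to $w'$ with
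$$|w'|\ge c_1|w|,\qquad w'/|w'|\in K_1,\qquad\mathcal R(P^*+w')\text{ indefinite}.$$
All iterates have norm at most $2|w|$.

**Proof.** Let $\Pi_z$ be the orthogonal projection onto $v_z^\perp$. For $p\ne0$, the function $f_p(z)=\langle p,v_z\rangle/|v_z|$ is analytic on the unit sphere. The form $y^TL(\Pi_zp)y=\langle\Pi_zp,v_y\rangle$ vanishes at $y=z$, where its differential is $|v_z|\,df_p(z)$. So if $f_p$ is not constant, $L(\Pi_zp)$ is indefinite for some $z\in\mathcal O$, and we take $z'=z$.

If $f_p$ is constant, choose $z\in\mathcal O$ with $p'=\Pi_zp\ne0$. Then $f_{p'}$ vanishes at $z$ but not identically, so the previous case applies to $p'$. In both cases $L(\Pi_{z'}\Pi_zp)$ is indefinite for some $z,z'\in\mathcal O$.

Cover the sphere $|p|=1$ by finitely many closed caps, on each of which one pair $z,z'$ works. The resulting vectors $\Pi_{z'}\Pi_zp$ form a compact subset of the open cone over $\mathcal K$.

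One update is $w\mapsto w-\alpha\langle v_z,w\rangle v_z+O(\alpha|w|^2)$. Its linear part is nonexpansive, and the $\lceil C_1/\alpha\rceil$-th power of that part is within $\exp(-C_1|v_z|^2)$ of $\Pi_z$. The nonlinear terms add up to $O((C_1+1)|w|^2)$. Choosing $C_1$ large and then $r_1$ small makes $w'/|w|$ uniformly as close as we wish to $\Pi_{z'}\Pi_z(w/|w|)$. Together with (1), this gives all the assertions. ∎

### 4.3 Escape from the optimum

**Theorem 2.** Let Assumption 1 hold, $n\ge2$, and let the critic be twisted. There are $r_0,c,C>0$, depending only on the plant, cost and basis, such that for all $\alpha\in(0,\alpha_0]$ and $r\in(0,r_0)$:

(a) From every $w_0$ with $|w_0|=r$, some sequence of at most $C/(\alpha r^2)$ unit samples leads to $|w|\ge r_0$.

(b) From some $w_0$ with $|w_0|=r$, there is an infinite $(2d+2,\,cr^2)$-exciting run with unit samples and $\limsup_k|w_k|\ge r_0$.

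**Proof.** *Step 1: a reference curve.* The form $p^\flat\wedge\Xi_p$ is a nonzero homogeneous polynomial in $p$, so it is nonzero somewhere in $\mathcal K$. By Stokes' theorem, $\mathcal K$ contains a small smooth loop with $\oint\langle q,dp\rangle<0$.

Apply Lemma 3 with $\mathcal O$ the whole sphere. After $O(1/\alpha)$ updates, the direction of $w$ lies in $K_1$ and $c_1r\le|w|\le2r$. Since $\mathcal K$ is open and connected, all points of $K_1$ can be joined to the loop by paths of bounded length inside one compact set $K\subset\mathcal K$.

Let $\gamma:[0,\infty)\to K$ start at the direction of $w$, follow such a path, and then go around the loop forever, at unit speed. Put $g=-\langle q(\gamma),\dot\gamma\rangle$, and let $\bar g>0$ be its mean on the loop. Then $G(t)=\int_0^t(g-\bar g)$ is bounded, uniformly in the starting direction.

*Step 2: prescribing residuals.* Let $p\in K$. By Lemma 2 and (2), there are unit vectors $z_1,\dots,z_{d-1}$ with $z_j^TL(p)z_j=0$ and $L(p)z_j\ne0$ such that the $v_{z_j}$ form a basis of $p^\perp$. The implicit function theorem lets us choose them continuously near each $p$. By compactness, $|L(p)z_j|$ and the least singular value of this basis can be bounded below uniformly on $K$.

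Suppose $\rho$ is small and $w'=\rho p+O(\rho^2)$. Then $H(e,P^*+w')/\rho=e^TL(p)e+O(\rho)$ in $C^1$ on the unit sphere. Along a short great-circle arc through $z_j$ in the direction $L(p)z_j$, this function has derivative bounded below. So any prescribed residual $h=O(\rho^2)$ is attained on the arc within $O(\rho)$ of $z_j$. The regressor of that sample is $v_{z_j}+O(\rho)$.

*Step 3: one block of samples.* Let $\eta\in(0,1]$ be fixed later. All implied constants below are independent of $\alpha$ and $\eta$. A block starts from $w$ and a parameter $t$, with
$$\rho=|w|,\qquad p=\gamma(t),\qquad\tau=\alpha\eta\rho,\qquad|w/\rho-p|\le\tau .$$
Write the projection of $\rho\gamma(t+\tau)-w$ onto $p^\perp$ as $-\alpha\sum_jh_jv_{z_j}$. Then $h_j=O(\eta\rho^2)$, and the discarded component along $p$ is $O(\rho\tau^2)$.

Take three samples near $z_1$ with residuals $0$, $\eta\rho^2$ and $h_1-\eta\rho^2$. Then take one sample near each other $z_j$ with residual $h_j$. Each of these $d+1$ updates has size $O(\rho\tau)$, so Step 2 applies throughout. The block ends at
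$$w_+=\rho\gamma(t+\tau)+O(\rho^2\tau).$$
Hence $\rho_+=\rho(1+O(\rho\tau))$ and $|w_+/\rho_+-\gamma(t+\tau)|=O(\rho\tau)$. For small $\rho$, the next block can therefore start with parameter $t+\tau$. The initial tracking error is zero, so every block in fact starts with tracking error $O(\rho\tau)$. Consequently
$$w_+-w=\rho\big(\gamma(t+\tau)-\gamma(t)\big)+O(\rho^2\tau). \tag{6}$$

*Step 4: change of the radius.* By (1),
$$\mathcal N(w):=L_P^{-1}\mathcal R(P)=w+q(w)+O(|w|^3).$$
By (2), every sample satisfies the exact identity
$$\langle\varsigma,\mathcal N(w)\rangle=H. \tag{7}$$
Consider an update $\Delta=-\alpha h\varsigma$ made at $w'$ within the block. Then $\langle\mathcal N(w'),\Delta\rangle=-\alpha h^2$. Both $\alpha h^2$ and $|\Delta|^2$ are $O(\eta\rho^3\tau)$, and $q(w')=\rho^2q(p)+O(\rho^3)$. Thus
$$\tfrac12\big(|w'+\Delta|^2-|w'|^2\big)=-\rho^2\langle q(p),\Delta\rangle+O\big((\eta+\rho)\rho^3\tau\big).$$
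Sum over the block, use (6), and divide by $\frac12\rho\rho_+(\rho+\rho_+)=\rho^3(1+O(\rho\tau))$. This gives
$$\frac1\rho-\frac1{\rho_+}=\int_t^{t+\tau}g+O\big((\eta+\rho)\tau\big). \tag{8}$$

Put $\Phi=1/\rho+G(t)$. Fix $\eta$ and $r_*\le r_1$ so small that, for every block with $\rho\le r_*$,
$$\Phi_+-\Phi\le-\tfrac12\bar g\tau,\qquad \frac1{2\rho}\le\Phi\le\frac3{2\rho},\qquad \frac\rho2\le\rho_+\le2\rho, \tag{9}$$
with the middle bound valid at both ends of the block. Then $\Phi_+^2-\Phi^2\le-\frac12\bar g\tau\Phi\le-\frac14\bar g\alpha\eta$. Initially $\Phi^2=O(r^{-2})$. So the radius reaches $r_0:=r_*/6$ within $O(1/(\alpha r^2))$ blocks, which proves (a).

*Step 5: excitation.* The first sample of a block does not move the weights, so the first two regressors $\varsigma,\varsigma'$ are evaluated at the same $w$. By Step 2 their samples are $O(\eta\rho)$ apart. Hence $\xi=(\varsigma'-\varsigma)/(\eta\rho)$ is bounded.

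By (7), $\langle\xi,\mathcal N(w)\rangle=\rho$, so $\langle\xi,p\rangle=1+O(\rho)$. For small $r_*$, the vector $\xi$ and the regressors $v_{z_j}+O(\rho)$ form a basis of $\mathbb S$ whose least singular value is bounded below. Therefore, for a constant $c'>0$,
$$\sum_{\text{block}}\langle\varsigma_k,Y\rangle^2\ge c'\eta^2\rho^2|Y|^2 .$$

For (b), start on the loop itself, so Lemma 3 is not needed and $\gamma,G$ are periodic. Run forward until $\rho\ge r_0$. By (9), the radius stays above a third of its starting value.

Then run the loop backward. By (8) with $t-\tau$ in place of $t+\tau$, the quantity $\Phi$ increases by at least $\frac12\bar g\tau$ per block. So the radius stays at most $6r_0=r_*$ and eventually falls below $r_0/2$.

Alternate the two phases forever. The radius reaches $r_0$ infinitely often, and every block has $\rho\ge r/12$. Any $2d+2$ consecutive samples contain a full block, which proves (b). ∎

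**Remark 2.** For twisted critics, the escape time is thus $\Theta(1/(\alpha r^2))$. For windows of length $2d+2$, the guaranteed radius of convergence is $\Theta(\sqrt\mu)$ as $\mu\to0$.

The proof of [1, Theorem 2] concludes that updates cannot increase $|w|$ outside a ball whose radius is proportional to the approximation residual. That residual is zero here, and our regressor norms lie between positive constants, as assumed there. So that conclusion fails. The argument omits $\psi_k$, a term of the kind noted in [8], and it treats a lower bound on $|\varsigma_k|$ as excitation in every direction.

## 5 Example

The samples of Section 4 were chosen freely. We now give a system in which an attacker selects them by timing alone. Take
$$A=J=\begin{bmatrix}0&-1\\1&0\end{bmatrix},\quad B=Q=R=I,\quad\iota=-\mathbf c,\quad\mathbf c=\begin{bmatrix}1\\0\end{bmatrix},\quad\phi(y)=\big(y_1^2,\sqrt2y_1y_2,y_2^2\big)^T.$$
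Then $P^*=I$, the inner product is the Frobenius product, and
$$\mathcal R(P)=2I-(J-P)^T(J-P).$$
During an attack $\dot e=J(e-\mathbf c)$, so the error rotates about $\mathbf c$. Let $\mathcal I=\{P:\mathcal R(P)\text{ is indefinite}\}$.

**Theorem 3.** For this system and any $\alpha,\sigma>0$, there is $r_2>0$ with the following property. Suppose the attack-free solution satisfies $e(t)\to0$ and $P(t)\to P_\infty$ with $0<|P_\infty-I|\le r_2$. (One instance is $e(0)=0$, $P(0)=P_\infty$.) Let $\bar F,\bar T>0$. Each outcome below is produced by some finite sequence of attacks with $F(0,t)\le\bar F$ and $T(0,t)\le\bar T$ for all $t>0$.

(a) At the end of the last attack, the weights are as close as desired to any prescribed $P^\dagger\in\mathcal I$.

(b) For any prescribed $\Lambda>0$, no event follows the one that ends the last attack, and from then on $|e(t)|>\Lambda$ and $|P(t)-I|>\Lambda$.

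**Proof.** A *round* is an attack followed by an attack-free window, both of positive length, such that $|e-e_k|<\sigma|\hat u_k|$ on the closed window. It contains exactly one event. For fixed lengths, this condition is open in the initial state $X=(e,P)$, and the final state depends continuously on $X$.

Write $X\to X'$ if finitely many rounds lead from $X$ to states arbitrarily close to $X'$. This relation is closed in $X'$, and it is transitive by continuity. Let $e'$ lie on the circle about $\mathbf c$ through $e$, and let $P^+$ be the update (3) with sample $e'$. Shrinking the window to zero shows that
$$(e,P)\to(e',P^+)\quad\text{whenever }P^+e'\ne0. \tag{10}$$
At time $t$ after an event, as long as the input is held,
$$e-e_k=\int_0^t\exp(Js)\,ds\;(J-P^+)e_k. \tag{11}$$

*Step 1: entering $\mathcal I$.* The circle through $e=0$ consists of the points $2(z^T\mathbf c)z$ with $|z|=1$. Such a sample acts like the unit sample $z$ at rate $16\alpha(z^T\mathbf c)^4$. Apply Lemma 3 to the directions for which this rate lies in $(0,\alpha_0)$, and put $r_2=\min\{r_1,1/4\}$. All iterates are positive definite, so (10) gives $(0,P_\infty)\to(e,P)$ with $|e-\mathbf c|=1$, $P\in\mathcal I$ and $|P-I|\le1/2$.

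Next take a sample $(O(\epsilon^2),\epsilon)^T$ on this circle, with $\epsilon>0$ small. The weights change by $O(\epsilon^4)$ and remain in $\mathcal I$. At the start of the window,
$$\tfrac12\tfrac d{dt}|e-\mathbf c|^2=\epsilon(1+P_{12})+O(\epsilon^2)>0 .$$
A short window therefore leaves $e$ on a circle of radius $\lambda>1$, which encloses the origin.

*Step 2: available motions of the weights.* For $P\in\mathcal I$, the function $H(\cdot,P)$ has simple zeros on such a circle. Choose two of them, $z_1(P)$ and $z_2(P)$, on different lines through the origin and locally smooth in $P$. Put $Y_j(P)=\varsigma(z_j(P),P)$.

For small $h$ of either sign, some sample on the circle within $O(h)$ of $z_j$ has residual $-h/\alpha$. It gives
$$P^+=P+hY_j(P)+O(h^2).$$
Also $Pz_j\ne0$, because $Pz=0$ implies $H=|z|^2$. So (10) applies.

Alternating $j=1,2$ is a first-order Euler scheme for $\dot P=c_1(t)Y_1+c_2(t)Y_2$, for any continuous $c_1,c_2$. Step 3 shows that $\mathcal D=\operatorname{span}(Y_1,Y_2)$ is a plane everywhere in $\mathcal I$. Suppose a piecewise smooth curve in $\mathcal I$, tangent to $\mathcal D$, joins $P$ to $P'$. Convergence of the scheme and compactness of the circle then give $(e,P)\to(e',P')$ for some $e'$ on the same circle.

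*Step 3: such curves join any two points of $\mathcal I$.* Write
$$P=sI+\rho E,\quad E=\begin{bmatrix}\cos\theta&\sin\theta\\ \sin\theta&-\cos\theta\end{bmatrix},\quad E'=\frac{dE}{d\theta},\quad m=\sqrt{1+s^2},\quad\chi=m^2-\rho^2 ,$$
with $\rho\ge0$. Then $\mathcal R(P)=(1-s^2-\rho^2)I-2s\rho E-2\rho E'$. It follows that
$$\mathcal I=\{|m-\sqrt2|<\rho<m+\sqrt2\},$$
which is connected and has $\rho>0$.

By Lemma 2 and (2), $Y=y_1I+y_2E+y_3E'$ is orthogonal to $\mathcal D$ exactly when $L_P(Y)=\nu\mathcal R(P)$ for some real $\nu$. In components,
$$2sy_1+2\rho y_2=\nu(s^2+\rho^2-1),\qquad\rho y_1+sy_2-y_3=\nu s\rho,\qquad y_2+sy_3=\nu\rho .$$
The last two equations give $y_3=\rho y_1/m^2$ and $y_2=\nu\rho-sy_3$. The first becomes $2s\chi y_1=\nu m^2(\chi-2)$. Since $\chi=2$ implies $s\ne0$, the solutions $Y$ form the line spanned by the nonzero matrix
$$m^2(\chi-2)I+s\rho(\chi+2)E+\rho(\chi-2)E' .$$
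The matrices $I,E,E'$ are orthogonal and have equal norms. Hence $\mathcal D$ is the plane
$$m^2(\chi-2)\,ds+s\rho(\chi+2)\,d\rho+\rho^2(\chi-2)\,d\theta=0. \tag{12}$$

Where $\chi\ne2$, equation (12) reads $d\theta=-\beta$, with
$$\beta=\frac{m^2}{\rho^2}ds+\frac{s(\chi+2)}{\rho(\chi-2)}d\rho,\qquad d\beta=\Big[\frac{2m^2}{\rho^3}+\frac{\chi+2}{\rho(\chi-2)}-\frac{8s^2}{\rho(\chi-2)^2}\Big]ds\wedge d\rho .$$
The bracket is rational and equals $1$ at $(s,\rho)=(0,1)$, so it vanishes on no open set.

Take a disc in the admissible $(s,\rho)$ region that avoids $\chi=2$. Every path in it lifts to a curve tangent to $\mathcal D$, and some loop in it has $\oint\beta\ne0$. By shrinking, reversing and repeating that loop, we can change $\theta$ by any amount. So all points of $\mathcal I$ above the disc are joined to one another.

On $\chi=2$, the plane (12) contains $\partial_s$, and $\partial_s\chi=2s\ne0$. A curve tangent to $\mathcal D$ therefore crosses this surface at each of its points, joining that point to both sides. Thus every class of mutually joined points is open, and connectedness of $\mathcal I$ leaves only one class. In particular, $(0,P_\infty)\to(e',P^\dagger)$ for some $e'$.

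*Step 4: enlarging the circle.* Put $e^\circ=(1+\lambda)\mathbf c$. By Steps 2 and 3, we can move the weights to
$$P_a=\begin{bmatrix}-\sqrt2&1\\1&0\end{bmatrix},\qquad\text{for which}\quad\mathcal R(P_a)=\begin{bmatrix}0&2\sqrt2\\2\sqrt2&-2\end{bmatrix}.$$
The sample $e^\circ$ has zero residual and leaves $P_a\in\mathcal I$ unchanged. By (11), $e-e^\circ=\sqrt2(1+\lambda)(\sin t,\,1-\cos t)^T$, while the threshold in (4) is $\sigma\sqrt3(1+\lambda)$.

A window of length $t=\min\{1,\sigma\}$ therefore triggers no event, and it increases the radius by at least $\sin t$. Repeating this gives $\lambda>\Lambda$.

*Step 5: silencing the trigger.* Move the weights to
$$P_b=\begin{bmatrix}0&1\\1&\Lambda+2\end{bmatrix},\qquad\text{for which}\quad\mathcal R(P_b)=\operatorname{diag}\big(2,\,-2-(\Lambda+2)^2\big).$$
End one last attack at $e^\circ=(1+\lambda)\mathbf c$. Since $(J-P_b)e^\circ=0$, the regressor vanishes and $P^+=P_b$. The inequalities
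$$2|(J-P^+)e_k|<\sigma|P^+e_k|,\qquad|e_k|-2|(J-P^+)e_k|>\Lambda,\qquad|P^+-I|>\Lambda$$
hold at $(e^\circ,P_b)$, and hence near it. So an actual finite schedule achieves them. The integral in (11) has norm at most $2$ for all $t$. Therefore (4) never fires again, and outcome (b) holds.

*Step 6: the attack budget.* For either outcome we have a fixed finite schedule that succeeds from $(0,P_\infty)$. By continuity it succeeds from a neighborhood of that state, so it can be launched at any sufficiently late time $t_0$. If it has $N_0$ attacks of total length $T_0$, then $F(0,t)\le N_0/t_0$ and $T(0,t)\le T_0/t_0$ for all $t$. Taking $t_0$ large completes the proof. ∎

**Remark 3.** The damage is caused by learning. Let $\sigma<1$ and let $P$ be close to $I$. Between events of an attack-free run,
$$\tfrac12\tfrac d{dt}|e|^2=-e^TPe_k\le-\big(\lambda_{\min}(P)-\sigma\lambda_{\max}^2(P)\big)|e_k|^2,$$
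while $|e|$ and $|\dot e|$ are $O(|e_k|)$. So $e$ decays exponentially, and the inter-event times are bounded below. With frozen weights, the follower thus recovers from every finite sequence of attacks.

With learning, each update changes $w$ by $O(\alpha|e_k|^4|w|)$, and $\sum_k|e_k|^4=O(|e(0)|^4)$. Hence, for $\sigma<1$, the hypothesis of Theorem 3 holds for all small $e(0)$ and all small nonzero $w(0)$.

**Remark 4.** The schedule is open-loop, but it needs precise timing and accurate knowledge of the plant and of $P_\infty$. It is a dense burst, which meets the cumulative bounds of [1] because it starts late. Being finite, it also meets the sliding-window bounds of [4] with arbitrarily small rates, provided their offsets are large enough. We make no claim for fixed small offsets.

## 6 Conclusion

For a linear follower with an exactly parametrized, twisted quadratic critic, freely chosen truthful samples drive the weights away from a small distance $r$ in $\Theta(1/(\alpha r^2))$ updates. Excitation of level $\mu$ over windows of length $2d+2$ guarantees convergence only from a radius of order $\sqrt\mu$.

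In the planar example, DoS timing alone steers the weights arbitrarily close to any matrix with indefinite Riccati residual, and it can break the formation permanently. In this model, the thresholds that [1] states for the exact optimal policy have no positive counterpart for the learned policy, and the weights have no ultimate bound independent of the attack. Realizing the attack in closed loop for general plants and for coupled followers remains open.
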